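\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\TT}{\mathbb T^2}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathcal F}
\newcommand{\VV}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}{\operatorname{av}}

\allowdisplaybreaks
\title{\textbf{Estimation for the damping factor of a transport noise in two space dimensions and a pathwise Obukhov--Corrsin law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

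\begin{document}
\maketitle

\begin{abstract}
We study a linear stochastic partial differential equation on the two-dimensional torus in which a divergence-free $Q$-Wiener process with damping parameter $\alpha\in(1,2)$ acts as the velocity (the Kraichnan model). The initial value is Lipschitz and not constant. For zero diffusivity we prove that, almost surely and uniformly in time, the squared $L^2$-norm of the spatial increment at lag $h$, divided by $|h|^{4-2\alpha}$, converges at a polynomial rate to a constant multiple of the rate at which the path loses energy. This dissipation rate is continuous in time. At each fixed positive time it is almost surely positive, unless the solution has become constant. Hence one non-constant snapshot determines $\alpha$. We deduce that the estimator of Tonaki, Kaino and Uchida, which converges to $\alpha$ for additive noise, converges at a polynomial rate to $2-\alpha$ for transport noise. This holds on grids of mesh $\delta$ and time step of order $\delta^2$, provided that the diffusivity is $o(\delta^{2\alpha-2})$.

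\begin{center}
\textbf{Keywords and phrases}
\end{center}
Anomalous dissipation, damping factor, high frequency spatio-temporal data, Kraichnan model, quadratic variation, transport noise.
\end{abstract}

\section{Introduction}
The object of this paper is the linear stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t(x)=\biggl\{\theta\biggl(\frac{\pd^2}{\pd x_1^2}+\frac{\pd^2}{\pd x_2^2}\biggr)+v\cdot\nabla\biggr\}X_t(x)\dd t
+\sigma\nabla X_t(x)\circ\dd W_t^Q(x),
\quad (t,x)\in[0,1]\times\TT,
\end{equation}
with $X_0=\xi$. Here $\TT=\RR^2/\ZZ^2$, $\theta\in[0,1]$, $v\in\RR^2$, $\sigma>0$, the integral is of Stratonovich type, and $W^Q$ is a divergence-free vector-valued $Q$-Wiener process whose $k$-th Fourier mode has size $|k|^{-\alpha}$, $\alpha\in(1,2)$. Compared with the model of Tonaki et al.\,\cite{TKU2024}, the noise has been moved from the source term into the advection coefficients. The result is Kraichnan's model \cite{Kraichnan} of a tracer carried by a turbulent flow, and $\alpha-1$ is the H\"older exponent of the velocity. We ask whether $\alpha$ can be read off the small scales of a single path of the tracer.

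Quadratic variations are a standard tool of inference for discretely observed SPDEs, see for example Bibinger and Trabs \cite{BT}, Chong \cite{Chong,Chong2}, and Hildebrandt and Trabs \cite{HT}. Bossert \cite{Bossert} estimated the damping parameter of an additive noise from temporal increments. Tonaki et al.\,\cite{TKU2024} compared space-time increments on two parabolically similar grids and reached the parametric rate, and they went on to the remaining coefficients in \cite{TKU2025,TKU2026}. In these works the increments are Gaussian, or locally conditionally Gaussian. For transport noise, Leahy and Nilssen \cite{LN} and Blessing Neamtu et al.\,\cite{BCL} estimated the Hurst index in time.

The solution theory of \eqref{spde} with $\theta=0$ is due to Le Jan and Raimond \cite{LJR}. Rowan \cite{Rowan1} proved that the mean energy decays uniformly in $\theta$, and Galeati et al.\,\cite{GGM} proved a gain of Sobolev regularity in the mean. The Obukhov--Corrsin--Yaglom law predicts that squared increments at lag $h$ are proportional to $|h|^{4-2\alpha}$ times the dissipation rate, see \cite{FGV}. The closest earlier result is that of Drivas et al.\,\cite[Theorems 1.2 and 1.3]{DGP}, who established this law on $\RR^d$ after taking the expectation, integrating in time and averaging over the direction of $h$. On the torus, Rowan \cite{Rowan2} obtained the corresponding mean spectrum of the forced equation, summed over annuli and up to logarithmic factors. Statements about means do not control an estimator, which is computed from one path.

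In this paper we prove the law without any of these three averages. For $\theta=0$ and Lipschitz $\xi$, almost surely,
\begin{equation*}
\frac{c}{|h|^{4-2\alpha}}\int_{\TT}\bigl(X_t(x+h)-X_t(x)\bigr)^2\dd x
\longrightarrow-\frac{\dd}{\dd t}\int_{\TT}X_t(x)^2\dd x
\quad\text{as } h\to0,
\end{equation*}
uniformly in $t\in[0,1]$, with an explicit constant $c$ and a polynomial rate. At each fixed $t>0$ the limit is almost surely positive on the event that $X_t$ is not constant. We then turn to grid data, assuming that $\xi$ is not constant and that the diffusivity is negligible at the scales used. The estimator of \cite{TKU2024} survives, because the random dissipation cancels in a ratio, but its limit is $2-\alpha$ instead of $\alpha$. We also estimate $\alpha$ from a single non-constant snapshot.

Section \ref{sec2} describes the setting and states the results. All proofs are collected in Section \ref{sec3}.

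\section{Main results}\label{sec2}
\subsection{Setting and notation}
For $h\in\TT$, $|h|$ is the distance to the origin. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\TT)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $D_hf=f(\cdot+h)-f$.

Let $\mu_k=4\pi^2|k|^2+\mu_0$ with $\mu_0>0$, let $\Pi_k=I-kk^{\mathsf T}/|k|^2$ for $k\ne0$, and let $\Pi_0=I$. The spatial covariance of $W^Q$ is
\begin{equation*}
Q(h)=\sum_{k\in\ZZ^2}\mu_k^{-\alpha}\,\Pi_k\cos(2\pi k\cdot h),\qquad\alpha\in(1,2).
\end{equation*}
Thus $\sigma W_t^Q=\sum_{j\ge1}e_jw_j(t)$ with independent real Wiener processes $w_j$, which generate the filtration $(\FF_t)$. The fields $e_1,e_2$ are $\sigma\mu_0^{-\alpha/2}$ times the coordinate vectors. The others are $\sqrt2\sigma\mu_k^{-\alpha/2}k^\perp/|k|$ times $\cos(2\pi k\cdot x)$ or $\sin(2\pi k\cdot x)$, for one $k$ from each pair $\pm k\neq0$. By symmetry $\sigma^2Q(0)=2\nu_0I$ with $\nu_0>0$, and \eqref{spde} means the It\^o equation
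\begin{equation}\label{ito}
\dd X_t=(\nu\dv\nabla X_t+v\cdot\nabla X_t)\dd t+\sum_je_j\cdot\nabla X_t\,\dd w_j(t),\qquad\nu=\theta+\nu_0.
\end{equation}

We use the following standard facts, see \cite{LJR} and \cite[Section 2 and Remark 1.7]{DGP}. For $\xi\in L^\infty(\TT)$ and $\theta\ge0$, equation \eqref{ito} has a unique bounded, $(\FF_t)$-adapted, weakly continuous weak solution $X=X^\theta$. It is a Markov process, it satisfies $\|X_t\|_{L^\infty}\le\|\xi\|_{L^\infty}$, and it is the sum of the Wiener chaos series obtained by iterating the mild equation. For $\theta>0$ it is the pathwise unique variational solution, with paths in $C([0,1];L^2)\cap L^2(0,1;H^1)$. All the $X^\theta$ are driven by the same noise. A point value $X_t(x)$ is the limit of the averages of $X_t$ over small discs centred at $x$. By Lemma \ref{lem1} below, this limit exists almost surely for each $x$ and $t>0$.

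We set
\begin{equation*}
H=\alpha-1,\qquad\zeta=2-2H=4-2\alpha,\qquad\rho=H(1-H),\qquad\eta=\theta^{1/(2H)}.
\end{equation*}
Diffusion dominates transport below the length $\eta$. We also define
\begin{equation*}
a=\sigma^2\int_{\RR^2}\frac{k_2^2}{|k|^2}\,\frac{1-\cos(2\pi k_1)}{(2\pi|k|)^{2\alpha}}\dd k,
\qquad
\Phi_\theta(r)=\int_0^r\frac{s\,\dd s}{2\theta+as^{2H}},
\end{equation*}
so that $\Phi_0(r)=r^\zeta/(a\zeta)$. The function $\Phi_\theta$ is the classical profile of the mean stationary structure function, see \cite{Kraichnan,FGV}.

\subsection{A pathwise law for spatial increments}
We assume the following.
\begin{description}
\item[\textbf{[A1]}] The initial value $\xi$ is deterministic, Lipschitz continuous and not constant.
\end{description}
The structure function of one path at one time is the random function
\begin{equation*}
S_t(h)=S_t^\theta(h)=\|D_hX_t^\theta\|^2.
\end{equation*}

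\begin{thm}\label{th1}
Under [A1], there are nonnegative continuous processes $(\ep_t^\theta)_{t\in[0,1]}$, $\theta\in[0,1]$, with the following properties.
\begin{enumerate}
\item[(1)] For each $p\ge2$ there is a constant $C$, independent of $t$, $h$ and $\theta$, such that $\|\ep_t^\theta\|_p\le C$ and
\begin{equation}\label{law}
\bigl\|S_t^\theta(h)-\ep_t^\theta\,\Phi_\theta(|h|)\bigr\|_p\le C|h|^\zeta(|h|+\eta)^\rho.
\end{equation}
Moreover, $\|\ep_t^\theta-\ep_t^0\|_p\to0$ as $\theta\to0$ for each $t$.
\item[(2)] Let $\theta=0$. Almost surely, for every $\rho'<\rho$,
\begin{equation*}
\sup_{t\in[0,1]}\biggl|a\zeta\,\frac{S_t(h)}{|h|^\zeta}-\ep_t^0\biggr|=\OO(|h|^{\rho'})\quad\text{as } h\to0,
\end{equation*}
and $\|X_t\|^2=\|\xi\|^2-\int_0^t\ep_s^0\,\dd s$ for all $t\in[0,1]$.
\end{enumerate}
\end{thm}

To identify the exponent, we need the limit to be nonzero. Let $\Omega_t$ be the event that $X_t^0$ is not a constant function.

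\begin{thm}\label{th2}
Assume [A1] and fix $t\in(0,1]$. Then $\ep_t^0>0$ almost surely on $\Omega_t$. Moreover, $\PP(\Omega_t)\ge1-C\ee^{-c/t}$ with $C,c>0$ independent of $t$, and $\int_0^t\ep_s^0\,\dd s>0$ almost surely.
\end{thm}

\begin{rmk}
Let $\theta=0$ and assume [A1]. By these theorems, almost every path has a continuously differentiable energy, which starts to decrease at once, and is bounded in the endpoint Besov space $B^{2-\alpha}_{2,\infty}$. Almost surely on $\Omega_t$, the structure function is asymptotically isotropic and
$\alpha=2-\lim_{h\to0}\log S_t(h)/(2\log|h|)$.
We do not know whether $\PP(\Omega_t)=1$.
\end{rmk}

\subsection{Estimation of the damping parameter $\alpha$}
Let $\delta=1/m_1$, $m=m_1^2$, $\Delta=1/N$ and $t_i=i\Delta$. We observe $X_{t_i}(x)$ for $i=0,\ldots,N$ and $x$ in the grid $\mathbb G_\delta=(\delta\ZZ)^2/\ZZ^2$. The diffusivity $\theta$ may depend on $m$ and may be zero. The other parameters are fixed. None of them needs to be known.
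\begin{description}
\item[\textbf{[A2]}] $m_1$ is even, $N$ is a multiple of $4$, $m=\OO(N)$, $N=\OO(m)$, and $\theta=o(\delta^{2\alpha-2})$.
\end{description}
The last condition says that $\eta/\delta\to0$. With $\mathcal D=D_{(\delta,0)}D_{(0,\delta)}$, the mean square of the triple increments is
\begin{equation*}
\VV=\frac1{mN}\sum_{i=1}^N\sum_{x\in\mathbb G_\delta}\bigl(\mathcal DX_{t_i}(x)-\mathcal DX_{t_{i-1}}(x)\bigr)^2.
\end{equation*}
Let $\VV'$ be the same statistic for the thinned data with mesh $2\delta$ and time step $4\Delta$. The estimator of \cite{TKU2024} is
\begin{equation*}
\widehat\alpha=\log(\VV'/\VV)/\log(4).
\end{equation*}
Here and below, the logarithm of a ratio is set to zero if either term vanishes.

\begin{thm}\label{th3}
Under [A1] and [A2], as $m,N\to\infty$,
\begin{equation*}
\widehat\alpha-(2-\alpha)=\OO_\PP\Bigl(\delta^{(\alpha-1)(2-\alpha)}+\bigl(\theta/\delta^{2\alpha-2}\bigr)^{2-\alpha}\Bigr).
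\end{equation*}
In particular, $2-\widehat\alpha$ is a consistent estimator of $\alpha$.
\end{thm}

Suppose next that $X$ is observed on $\mathbb G_\delta$ at one time $t$ only. For a multiple $r$ of $\delta$, we compare two lags, as Istas and Lang \cite{IL} did for Gaussian processes:
\begin{equation*}
\VV_t(r)=\frac1m\sum_{x\in\mathbb G_\delta}\bigl(D_{(r,0)}X_t(x)\bigr)^2,
\qquad
\widetilde\alpha=2-\log\bigl(\VV_t(2r)/\VV_t(r)\bigr)/\log(4).
\end{equation*}

\begin{thm}\label{th4}
Assume [A1] and fix $t\in(0,1]$. If $r\to0$, $\delta/r\to0$ and $\eta/r\to0$, then
\begin{equation*}
(\widetilde\alpha-\alpha)1_{\Omega_t}=\OO_\PP\bigl(r^\rho+(\delta/r)^{2-\alpha}+(\eta/r)^{2\rho}\bigr).
\end{equation*}
For $\theta=0$ and $r$ of order $\sqrt\delta$, the right-hand side is $\OO_\PP(\delta^{\rho/2})$.
\end{thm}

\begin{rmk}
\
\begin{enumerate}
\item[(1)] Theorem \ref{th3} has no exceptional event. It shows that a value of $\widehat\alpha$ in $(0,1)$ has two possible explanations: an additive noise with that damping parameter, or a transport noise with damping parameter $2-\widehat\alpha$. A rougher transport noise produces a smoother solution.
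\item[(2)] We do not claim that the rates are optimal. Theorems \ref{th3} and \ref{th4} do not cover a fixed $\theta>0$.
\end{enumerate}
\end{rmk}

\section{Proofs}\label{sec3}
By linearity we assume $\|\xi\|_{L^\infty}\le1$ and, under [A1], that the Lipschitz constant is at most one. Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,\sigma,\mu_0,v$, on $p$ and other fixed exponents, and on the bounds for $m/N$. They never depend on $\theta$ or $\xi$. We write $B_r$ for the disc of radius $r$ about the origin and $\av_B$ for the average over $B$.

The correlation function of one path solves a degenerate heat equation in the lag variable, with a noise in divergence form (Lemma \ref{lem1}). We expand its semigroup at the degenerate point (Lemma \ref{lem3}). Since $X$ is bounded, the noise is controlled by a power of $S$ smaller than one, and this closes the estimate (Proposition \ref{prop}).

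\subsection{Preliminaries}
Define
\begin{gather*}
C_t(h)=\langle X_t,X_t(\cdot+h)\rangle,\qquad
J_{t,j}(h)=\int_{\TT}(D_hX_t)^2D_he_j\,\dd x,\\
A(h)=2\theta I+\sigma^2\bigl(Q(0)-Q(h)\bigr),\qquad
L\varphi=\dv(A\nabla\varphi)=A:\nabla^2\varphi.
\end{gather*}
The two forms of $L$ agree because $\dv Q=0$. We have $S_t=2(C_t(0)-C_t)$. The functions $C_t$ and $A$ are even, and $J_{t,j}$ is odd. We regard $J_t=(J_{t,j})_j$ as $\ell^2$-valued.

\begin{lem}\label{lem1}
\begin{enumerate}
\item[(1)] For each $t$, $X_t^\theta\to X_t^0$ in $L^2(\Omega\times\TT)$ as $\theta\to0$.
\item[(2)] Let $Z_t=vt+e_1w_1(t)+e_2w_2(t)$. The process $\widetilde X_t=X_t(\cdot-Z_t)$ is independent of $Z$. For each $x$ and $t>0$, the point value $X_t(x)=\widetilde X_t(x+Z_t)$ exists almost surely.
\item[(3)] When tested against smooth functions,
\begin{equation}\label{eqC}
\dd C_t=LC_t\,\dd t-\frac12\sum_j\dv J_{t,j}\,\dd w_j(t).
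\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(1) In Fourier variables, the $n$-th chaos of $X^\theta_t$ is a sum over $k_0,\ldots,k_n\in\ZZ^2$ of mutually orthogonal iterated integrals over $0=s_0<s_1<\cdots<s_{n+1}=t$. The parameter $\theta$ enters each integrand only through the factor $\exp(-4\pi^2\theta\sum_i|k_i|^2(s_{i+1}-s_i))\le1$. Dominated convergence gives the claim.

(2) Apply It\^o's formula to $\ee^{-2\pi\mathrm ik\cdot Z_t}\widehat X_t(k)$. It shows that $\widetilde X$ solves \eqref{spde} without $v,e_1,e_2$, where the pair of Wiener differentials belonging to each mode $k\neq0$ is rotated by the angle $2\pi k\cdot Z_t$. By L\'evy's characterization, the rotated processes are independent Wiener processes, independent of $(w_1,w_2)$. For $\theta>0$, pathwise uniqueness makes $\widetilde X$ a function of them. By (1) the same holds for $\theta=0$. Since $Z_t$ has a density, $x+Z_t$ is almost surely a Lebesgue point of $\widetilde X_t$.

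(3) For $\theta>0$, It\^o's formula gives the drift $2\nu\dv\nabla C_t-\sigma^2Q:\nabla^2C_t=LC_t$. After an integration by parts, the coefficient of $\dd w_j$ is
\begin{equation*}
\int X_t(x)D_he_j(x)\cdot\nabla X_t(x+h)\dd x=\dv_h\int X_t(x)X_t(x+h)D_he_j(x)\dd x.
\end{equation*}
This equals $-\frac12\dv J_{t,j}$, because $\int X_t(x)^2D_he_j(x)\dd x$ and $\int X_t(x+h)^2D_he_j(x)\dd x$ are divergence-free in $h$. The case $\theta=0$ follows from (1) and $\sum_j\|e_j\|_{L^\infty}^2<\infty$.
\end{proof}

Put $\kappa(r)=\theta+r^{2H}$ and $\tau(r)=r^2/\kappa(r)$, and let $R(u)$ be the inverse function of $\tau$. We often use that
\begin{equation*}
\Phi_\theta(r)\asymp\tau(r)\le r^\zeta,\qquad
\tau'(r)\le2r^{\zeta-1},\qquad
\frac{\tau(s)}{\tau(r)}\le\Bigl(\frac sr\Bigr)^\zeta\quad(s\le r),
\end{equation*}
and that $\tau(r)\ge r^\zeta/2$ for $r\ge\eta$.

\begin{lem}\label{lem2}
On $\RR^2$ we have $A=2\theta I+A_*+A_1$, where $A_*(h)=a|h|^{2H}(I+2H\Pi_h)$ is divergence-free and $|A_1(h)|\lesssim|h|^2$. On $\TT$ we have $A(h)\asymp\kappa(|h|)I$.
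\end{lem}

\begin{proof}
Let $A_*(h)=\sigma^2\int(2\pi|k|)^{-2\alpha}\Pi_k(1-\cos2\pi k\cdot h)\dd k$. This matrix is isotropic, homogeneous of degree $2H$ and divergence-free, which forces the stated form.

Replacing $\mu_k^{-\alpha}$ by $(2\pi|k|)^{-2\alpha}$ for $k\ne0$ changes $A$ by $\OO(|h|^2)$. Let $f(k)$ be $\sigma^2(2\pi|k|)^{-2\alpha}\Pi_k$ times a smooth radial cutoff that vanishes near $0$ and equals one for $|k|\ge1$. Its Fourier transform is even and smooth away from $0$, and it decays rapidly together with its derivatives. Poisson summation turns the modified series into $\sum_{n\in\ZZ^2}(\widehat f(n)-\widehat f(n+h))$. The terms $n\ne0$ add up to an even function that is smooth near $0$ and vanishes there. The term $n=0$ is $A_*(h)+\OO(|h|^2)$, since $\alpha<2$. This bounds $A_1$ for small $h$, and the bound is trivial otherwise.

The last assertion follows for small $h$. If $Q(0)-Q(h)$ has a null vector, then $k\cdot h\in\ZZ$ for all $k$ not parallel to that vector, so $h\in\ZZ^2$. Compactness completes the proof.
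\end{proof}

\subsection{The semigroup near the origin}
For $\theta>0$ the operator $L$ is uniformly elliptic, and we write $P_u=\ee^{uL}$. Fix $\gamma$ with $\rho<\gamma<\min(H,\zeta)$. The next proof combines Davies' weighted estimates \cite{Davies}, a Wirtinger argument as in Piccinini and Spagnolo \cite{PS}, and Campanato's iteration \cite{Giaquinta}.

\begin{lem}\label{lem3}
Let $\theta,u\in(0,1]$, $R=R(u)$ and $R_h=(u\kappa(R+|h|))^{1/2}$. Let $g$ be a continuous even function and $J$ a continuous odd vector field on $\TT$. Put $U=P_u(g+\dv J)$, $\lambda=LU(0)/2$ and
\begin{equation*}
M(u,h)=\sup_{y\in\TT}\frac{|g(y)|+R_h^{-1}|J(y)-J(h)|}{(1+|y-h|/R_h)^4}.
\end{equation*}
Then $|U(h)|\lesssim M(u,h)$ for all $h$, and $|\lambda|\lesssim M(u,0)/u$. For $|h|\le R$,
\begin{align}
|U(h)-U(0)|&\lesssim(|h|/R)^\zeta M(u,0),\label{exp1}\\
|U(h)-U(0)-\lambda\Phi_\theta(|h|)|&\lesssim(|h|/R)^{\zeta+\gamma}M(u,0).\label{exp2}
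\end{align}
\end{lem}

By testing against the dual space, the lemma extends to $g$ and $J$ with values in $L^p(\Omega;\ell^2)$, with norms in place of absolute values.

\begin{proof}
Note that $R\lesssim1$, that $R\le R_h\le R+|h|$, and that $M(u,h)\asymp M(u,0)$ for $|h|\le R$. The functions $U_n=(uL)^nU$, $n\ge0$, are even and continuous.

\textbf{Step 1:} We begin with weighted $L^2$ bounds. Fix $h$ and let $\omega(y)=(1+|y-h|/R_h)^{-6}$ and $\psi=\log\omega$. Since $\kappa(|y|)\le\kappa(|h|)+|y-h|^{2H}$,
\begin{equation*}
A\nabla\psi\cdot\nabla\psi\lesssim\kappa(|h|)R_h^{-2}+R_h^{-\zeta}\lesssim1/u.
\end{equation*}
The operator $-\omega L\omega^{-1}$ has the quadratic form $\int A(\nabla f-f\nabla\psi)\cdot(\nabla\bar f+\bar f\nabla\psi)$. Its real part is at least $\|A^{1/2}\nabla f\|^2-Cu^{-1}\|f\|^2$, and its imaginary part is at most $Cu^{-1/2}\|A^{1/2}\nabla f\|\|f\|$ in modulus. After a shift by $C'/u$ the form is therefore sectorial with a fixed angle. The standard bounds for holomorphic semigroups give, for $s\in[u/2,u]$ and each $n$,
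\begin{equation*}
\|\omega(uL)^nP_sf\|+u^{1/2}\|\omega A^{1/2}\nabla(uL)^nP_sf\|\lesssim\|\omega f\|.
\end{equation*}
The same holds with $1/\omega$ in place of $\omega$. By duality,
\begin{equation*}
\|\omega P_{u/2}\dv J\|\lesssim u^{-1/2}\|\omega A^{-1/2}(J-J(h))\|.
\end{equation*}
With $r=R+|h|$ we have
\begin{equation*}
\int_{\TT}\frac{(1+|y-h|/R_h)^{-4}}{\kappa(|y|)}\dd y\lesssim\frac{R_h^2}{\kappa(r)}=u.
\end{equation*}
Indeed, $\kappa(|y|)\gtrsim\kappa(r)$ for $|y|\ge r/4$. On the remaining set, $1+|y-h|/R_h\gtrsim r/R_h$ and the integral of $1/\kappa(|y|)$ is $\lesssim r^2/\kappa(r)$. Altogether,
\begin{equation}\label{weighted}
\|\omega U_n\|+u^{1/2}\|\omega A^{1/2}\nabla U_n\|\lesssim R_hM(u,h).
\end{equation}

\textbf{Step 2:} We next work away from the origin. On a disc $B$ with centre $h$ and radius $s\le|h|/2$, the matrix $A/\kappa(|h|)$ is uniformly elliptic. If $LV=f+\dv F$ in $B$, the local boundedness theorem \cite[Theorem 8.17]{GT} gives
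\begin{equation}\label{local}
|V(h)|\lesssim(\av_BV^2)^{1/2}+\kappa(|h|)^{-1}\Bigl(s^2(\av_Bf^2)^{1/2}+s\sup_B|F|\Bigr).
\end{equation}
Let $r_1=c_0R\le1/4$, where $c_0$ is a small constant. For $|h|\ge r_1/2$ we take $V=U$, $f=U_1/u$ and $s\asymp R_h$. Then \eqref{weighted} gives $|U(h)|\lesssim M(u,h)$.

\textbf{Step 3:} We prove a decay estimate at the origin. For $r\le r_1$, write
\begin{equation*}
\{V\}_r=(\av_{B_r}V^2)^{1/2},\qquad
[V]_r=\Bigl(\frac1{\kappa(r)}\int_{B_r}A\nabla V\cdot\nabla V\Bigr)^{1/2}.
\end{equation*}
First let $V$ be even with $LV=0$ in $B_r$, and put $\mathcal I(s)=\int_{B_s}A\nabla V\cdot\nabla V$. With $\overline V$ the mean over $\pd B_s$ and $\mathbf n$ the normal, $\mathcal I(s)=\int_{\pd B_s}(V-\overline V)\,\mathbf n\cdot A\nabla V$. Since $V$ is even, Wirtinger's inequality bounds the $L^2(\pd B_s)$-norm of $V-\overline V$ by $s/2$ times that of the tangential derivative. The smallest eigenvalue of $2\theta I+A_*$ is $2\theta+as^{2H}$, with eigenvector $\mathbf n$. Hence, for $c_0$ small, Lemma \ref{lem2} yields
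\begin{equation*}
\mathcal I(s)\le\frac s4(1+Cs^\zeta)(2\theta+as^{2H})\int_{\pd B_s}|\nabla V|^2\le\frac s4(1+C's^\zeta)\,\mathcal I'(s).
\end{equation*}
Thus $\mathcal I(s)\lesssim(s/r)^4\mathcal I(r)$, and so $[V]_s\lesssim(s/r)^{2-H}[V]_r$.

Now let $V$ be even with $LV=f+\dv F$. Write $V=V_1+V_2$ with $LV_1=0$ in $B_r$ and $V_2\in H_0^1(B_r)$. Then $V_1$ is even. Integration by parts in $2\int V_2^2=\int V_2^2\dv y$ gives
\begin{equation*}
\int V_2^2\le\int|y|^2|\nabla V_2|^2\lesssim\tau(r)\int A\nabla V_2\cdot\nabla V_2.
\end{equation*}
Testing the equation with $V_2$ and using $\int_{B_r}\dd y/\kappa(|y|)\lesssim\tau(r)$, we get
\begin{equation*}
[V_2]_r\lesssim\mathcal R(r):=\tau(r)\Bigl(\{f\}_r+r^{-1}\sup_{B_r}|F|\Bigr).
\end{equation*}
Consequently $[V]_{\vartheta r}\le C\vartheta^{2-H}[V]_r+C_\vartheta\mathcal R(r)$ for $\vartheta\in(0,1)$.

Let $M=M(u,0)$ and $-1<b<2-H$. Suppose that $V$ is continuous, that $\{V\}_{r_1}+[V]_{r_1}\lesssim M$, and that $\mathcal R(r)\lesssim(r/R)^bM$ for $r\le r_1$. Iterating with a small fixed $\vartheta$ gives $[V]_r\lesssim(r/R)^bM$. By Poincar\'e's inequality, the root mean square oscillation of $V$ on $B_r\setminus B_{r/4}$ is $\lesssim[V]_r$. Summing over dyadic annuli, we obtain
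\begin{equation}\label{camp}
\begin{cases}
\{V\}_r\lesssim(r/R)^bM&\text{if } b<0,\\
|V(0)|\lesssim M\ \text{ and }\ \{V-V(0)\}_r\lesssim(r/R)^bM&\text{if } b>0.
\end{cases}
\end{equation}

\textbf{Step 4:} By \eqref{weighted} with $h=0$, we have $\{U_n\}_{r_1}+[U_n]_{r_1}\lesssim M$. In particular, $\{U_n\}_r\lesssim(r/R)^{b}M$ for all $n$ with $b=-1$. Since $LU_n=U_{n+1}/u$ and $\tau(r)/u\le(r/R)^\zeta$, a bound with exponent $b\le0$ allows us to apply \eqref{camp} with any nonzero exponent in $(b,b+\zeta]$. After finitely many applications we reach $\{U_n\}_r\lesssim M$. One more gives
\begin{equation*}
|U_n(0)|\lesssim M,\qquad\{U_n-U_n(0)\}_r\lesssim(r/R)^\zeta M.
\end{equation*}
In particular $|\lambda|\lesssim M/u$.

Write $\Phi=\Phi_\theta(|\cdot|)$ and $V=U-\lambda\Phi$. Since $(2\theta I+A_*(y))\nabla\Phi(y)=y$,
\begin{equation*}
LV=u^{-1}\bigl(U_1-U_1(0)\bigr)-\lambda\dv(A_1\nabla\Phi),\qquad|A_1\nabla\Phi(y)|\lesssim|y|^{1+\zeta}.
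\end{equation*}
Thus $\mathcal R(r)\lesssim(r/R)^{2\zeta}M$. Also $\{\Phi\}_{r_1}+[\Phi]_{r_1}\lesssim u$, so \eqref{camp} applies with $b=\zeta+\gamma<2-H$. Applying \eqref{local} to $V-V(0)$ with $s=|h|/2$ proves \eqref{exp2} for $|h|\le r_1/2$. For $r_1/2\le|h|\le R$ it follows from Step 2. Finally $|\lambda|\Phi(h)\lesssim(|h|/R)^\zeta M$. This gives \eqref{exp1} and the bound on $U(h)$ for $|h|\le R$.
\end{proof}

\subsection{Moment estimates}
The following estimate is stated at an arbitrary scale $\ell$, because the proof of Theorem \ref{th2} restarts the equation just before time $t$.

\begin{prop}\label{prop}
Let $0<\ell\le1$, $0\le\eta\le\ell$, $T=\ell^\zeta$ and $p\ge2$. Suppose only that $\|\xi\|_{L^\infty}\le1$ and
\begin{equation*}
Y=\sup_{0<|h|\le\ell}S_0(h)/|h|^\zeta<\infty,
\end{equation*}
and put $Y^*=Y+\ell^{2H}$. For $|h|\le\ell$ and $t\le T$,
\begin{equation}\label{P1}
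\EE S_t(h)\lesssim Y|h|^\zeta,\qquad\|S_t(h)\|_p\lesssim Y^*|h|^\zeta.
\end{equation}
For $T/2\le t\le T$ we have $\sup_{B_\ell}\EE S_t\lesssim\sup_{B_\ell}S_0$, and there is a random variable $\ep_t$, not depending on $p$, such that for $|h|\le\ell$,
\begin{equation}\label{P2}
\|\ep_t\|_p\lesssim Y^*,\qquad
\|S_t(h)-\ep_t\Phi_\theta(|h|)\|_p\lesssim Y^*|h|^\zeta\Bigl(\frac{|h|+\eta}\ell\Bigr)^\rho.
\end{equation}
If $\xi$ is $1$-Lipschitz and $\ell=1$, then \eqref{P2} holds for all $t\in[0,1]$.
\end{prop}

\begin{proof}
We assume $\theta>0$ until Step 5. For $u\le T$ we have $R(u)\lesssim\ell$. Since $\sqrt{S_t}$ is subadditive, $S_t(nh)\le n^2S_t(h)$. Therefore a bound $K|h|^b$ on $B_\ell$ for $S_t$ or one of its norms, with $b\le2$, extends to the bound
\begin{equation}\label{extend}
K|h|^b(1+|h|/\ell)^{2-b}\quad\text{for all } h.
\end{equation}
Let $U^0=P_tS_0$ and $U_{s,j}=P_{t-s}\dv J_{s,j}$, and let $\lambda^0$ and $\lambda_{s,j}$ be the corresponding coefficients in Lemma \ref{lem3}. The mild form of \eqref{eqC} gives $\EE S_t(h)=U^0(h)-U^0(0)$ and
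\begin{equation}\label{mild}
S_t(h)-\EE S_t(h)=\sum_j\int_0^t\bigl(U_{s,j}(h)-U_{s,j}(0)\bigr)\dd w_j(s).
\end{equation}
To justify the evaluation at a point, write the mild formula for $P_{t-t'}C_{t'}(h)$ and let $t'\uparrow t$. The function $C$ is jointly continuous, and Step 3 shows that the integral converges.

\textbf{Step 1:} We treat the mean. Here $R=R(t)$. For $g=S_0$, \eqref{extend} gives $M(t,h)\lesssim Y(R+|h|)^\zeta$. Using \eqref{exp1} for $|h|\le R$ and the pointwise bound of Lemma \ref{lem3} otherwise, we get $\EE S_t(h)\lesssim Y|h|^\zeta$.

Put $\overline\ep_t=\lambda^01_{\{R\ge\eta\}}$. Since $t\asymp R^\zeta$ for $R\ge\eta$, we have $|\overline\ep_t|\lesssim Y$. If $t\ge T/2$, then $R\ge\eta$ and $R\asymp\ell$. Hence $M(t,h)\lesssim\sup_{B_\ell}S_0$, which bounds $\EE S_t$ as claimed, and \eqref{exp2} gives
\begin{equation}\label{mean}
|\EE S_t(h)-\overline\ep_t\Phi_\theta(|h|)|\lesssim Y^*|h|^\zeta\bigl((|h|+\eta)/\ell\bigr)^\rho.
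\end{equation}
(For $R<|h|\le\ell$, each of the two terms satisfies this bound.)

In the Lipschitz case, $M(t,h)\lesssim(R+|h|)^2$ for all $t$. If $R\ge\max(|h|,\eta)$, then \eqref{exp2} bounds the left-hand side of \eqref{mean} by $C|h|^{\zeta+\gamma}$. Otherwise both of its terms are $\lesssim|h|^\zeta(|h|+\eta)^{2H}$. So \eqref{mean} holds for all $t$, with $\overline\ep_0=0$.

\textbf{Step 2:} We bound the noise. Let $q=4/(1+H)\in(2,4)$. By Parseval's identity and the dual of the Sobolev embedding,
\begin{equation*}
\sum_j\Bigl|\int f\,(D_he_j-D_ye_j)\dd x\Bigr|^2
\lesssim|h-y|^2\sum_{k\ne0}|k|^{-2H}|\widehat f(k)|^2
\lesssim|h-y|^2\|f\|_{L^{q/2}}^2.
\end{equation*}
Since $|X|\le1$, we have $\|D_hX_s\|_{L^q}\lesssim S_s(h)^{1/q}$. Also, $D_hX_s-D_yX_s$ is a translate of $D_{h-y}X_s$. Therefore
\begin{equation}\label{Jbound}
|J_s(h)-J_s(y)|_{\ell^2}\lesssim|h|\,S_s(h-y)^{1/q}\bigl(S_s(h)^{1/q}+S_s(y)^{1/q}\bigr)+|h-y|\,S_s(y)^{2/q}.
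\end{equation}
Suppose that, for some $b\in(0,\zeta]$,
\begin{equation*}
K=K_b=\sup_{s\le T,\ 0<|h|\le\ell}\|S_s(h)\|_p/|h|^b<\infty,
\end{equation*}
and put $\beta=b/q$. By \eqref{extend}, \eqref{Jbound} and H\"older's inequality,
\begin{equation*}
\|J_s(h)-J_s(y)\|_{L^p(\Omega;\ell^2)}\lesssim K^{2/q}|h-y|^\beta(|h|+|y|)^{1+\beta}\Bigl(1+\frac{|h|+|y|}\ell\Bigr)^{(4-2b)/q}.
\end{equation*}
The three exponents add up to $2+H<4$. Hence, for $J=J_s$, $u\le T$ and $|h|\le\ell$,
\begin{equation}\label{Mbound}
M(u,h)\lesssim K^{2/q}R_h^{\beta-1}(R+|h|)^{1+\beta},\qquad M(u,0)\lesssim K^{2/q}R^{2\beta}.
\end{equation}

\textbf{Step 3:} We close the estimate. Let $r=|h|$. By the Burkholder--Davis--Gundy and Minkowski inequalities, the squared $L^p$-norm of \eqref{mild} is bounded by the integral over $u=t-s$ of the squared $L^p(\Omega;\ell^2)$-norm of the integrand.

For $u\le\tau(r)$ we have $R\le r$ and $R_h^2\asymp r^2u/\tau(r)$. By the pointwise bound of Lemma \ref{lem3}, this range contributes at most a constant times
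\begin{equation}\label{short}
K^{4/q}r^{4\beta}\int_0^{\tau(r)}\bigl(u/\tau(r)\bigr)^{\beta-1}\dd u\lesssim K^{4/q}r^{4\beta+\zeta}.
\end{equation}
For $u\ge\tau(r)$ we use \eqref{exp1} and $\dd u\le2R^{\zeta-1}\dd R$. Thus
\begin{equation}\label{close}
\|S_t(h)-\EE S_t(h)\|_p^2\lesssim K^{4/q}\Bigl(r^{4\beta+\zeta}+r^{2\zeta}\int_r^{C\ell}R^{4\beta-\zeta-1}\dd R\Bigr).
\end{equation}
By Step 1 and $S\le4$, $K_b$ is finite for $b=\zeta/p$. For $b\le\zeta$ we have $2\beta+\zeta/2\ge b+\rho$. So \eqref{close} shows that if $K_b$ is finite, then so is $K_{b'}$ with $b'=\min(\zeta,b+\rho/2)$. After finitely many steps, $K_\zeta<\infty$.

From now on $b=\zeta$, so that $4\beta=\zeta+2\rho$. Then Step 1 and \eqref{close} give
\begin{equation*}
K\lesssim Y+\ell^\rho K^{(1+H)/2}.
\end{equation*}
As $2\rho/(1-H)=2H$, Young's inequality yields $K\lesssim Y^*$. This proves \eqref{P1}, and also $K^{2/q}\lesssim Y^*\ell^{-\rho}$.

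\textbf{Step 4:} Define
\begin{equation*}
\ep_t=\overline\ep_t+\sum_j\int_0^t\lambda_{s,j}1_{\{R(t-s)\ge\eta\}}\dd w_j(s).
\end{equation*}
By Lemma \ref{lem3} and \eqref{Mbound}, the part of this integral with $R(t-s)\le R'$ has squared $L^p$-norm $\lesssim K^{4/q}\int_0^{R'}R^{2\rho-1}\dd R$. In particular $\|\ep_t\|_p\lesssim Y^*$.

Subtract $(\ep_t-\overline\ep_t)\Phi_\theta(r)$ from \eqref{mild} and split the integral at $R=r+\eta$. On $R\le r+\eta$ we estimate the two terms separately, by the bound just given and as in \eqref{short} and \eqref{close}. Each contributes $\lesssim K^{4/q}r^{2\zeta}(r+\eta)^{2\rho}$ to the squared norm. On $R\ge r+\eta$, \eqref{exp2} gives the contribution
\begin{equation*}
K^{4/q}r^{2\zeta+2\gamma}\int_{r+\eta}^\infty R^{2\rho-2\gamma-1}\dd R\lesssim K^{4/q}r^{2\zeta}(r+\eta)^{2\rho}.
\end{equation*}
Together with \eqref{mean}, this proves \eqref{P2}.

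\textbf{Step 5:} Let $\theta\to0$. By Lemma \ref{lem1} and boundedness, $S_t^\theta(h)\to S_t^0(h)$ in every $L^p$. Divide \eqref{P2} by $\Phi_\theta(|h|)$, let $\theta\to0$ and then $h\to0$. We see that the variables $\ep_t$ form a Cauchy family in $L^p$. All the bounds pass to the limit, which settles the case $\theta=0$.
\end{proof}

Under [A1], \eqref{P1} and \eqref{Jbound} with $y=0$ give
\begin{equation}\label{Jfinal}
\|J_t(h)\|_{L^2(\Omega;\ell^2)}\lesssim|h|^{1+\zeta/2+\rho}.
\end{equation}
We also record that, by Parseval's identity,
\begin{equation}\label{tail}
\sum_{|k|\ge1/r}|\widehat X_t(k)|^2\lesssim\av_{B_r}S_t,\qquad r\le1/2.
\end{equation}

\subsection{Proofs of the theorems}
\begin{proof}[\bf Proof of Theorem \ref{th1}]
\textbf{Step 1:} Proposition \ref{prop} with $\ell=1$, and Step 5 of its proof, provide variables that satisfy (1). For $\theta>0$ we replace them by $\ep_t^\theta=S_t^\theta((\eta/2,0))/\Phi_\theta(\eta/2)$, which is nonnegative and continuous in $t$. Since $\Phi_\theta(\eta/2)\asymp\eta^\zeta$, the change is $\OO(\eta^\rho)$ in $L^p$, so (1) is preserved. In the rest of the proof $\theta=0$.

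\textbf{Step 2:} We prove the uniform convergence. By \eqref{ito}, $\|\widehat X_t(k)-\widehat X_s(k)\|_{2p}\lesssim|k|^2|t-s|^{1/2}$. With \eqref{tail} and \eqref{P1} we get, for all $n\ge2$,
\begin{equation*}
\bigl\|\,\|X_t-X_s\|^2\bigr\|_p\lesssim n^6|t-s|+n^{-\zeta}.
\end{equation*}
Also $|S_t(h)-S_t(h')|\lesssim S_t(h-h')^{1/2}$. We optimize in $n$ and apply Kolmogorov's criterion with $p$ large. It follows that almost surely $X$ is continuous in $L^2$ and $(t,h)\mapsto S_t(h)$ is H\"older continuous with a deterministic exponent.

Let $\Theta_t(h)=S_t(h)/\Phi_0(|h|)$ and $\mathcal A_n=\{2^{-n-1}\le|h|\le2^{-n}\}$. Choose nets in $[0,1]$ and in $\mathcal A_n$ of mesh $2^{-nn_0}$. If the constant $n_0$ is large, then almost surely moving $(t,h)$ to a nearest net point changes $\Theta$ by $\OO(2^{-n\rho})$. For $h,h'\in\mathcal A_n$, \eqref{law} gives $\|\Theta_t(h)-\Theta_t(h')\|_p\lesssim2^{-n\rho}$. There are $\OO(2^{5nn_0})$ triples $(t,h,h')$ of net points, and $p$ is arbitrary. Markov's inequality and the Borel--Cantelli lemma yield, almost surely,
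\begin{equation*}
\sup_{t\in[0,1]}\ \sup_{h,h'\in\mathcal A_n}|\Theta_t(h)-\Theta_t(h')|=\OO(2^{-n\rho'}),\qquad0<\rho'<\rho.
\end{equation*}
Summing over $n$ shows that $\Theta_t(h)$ converges uniformly in $t$ at the stated rate. The limit is a nonnegative continuous version of $\ep^0$, and we choose this version.

\textbf{Step 3:} We identify the limit. Test \eqref{eqC} with $\varphi_r=r^{-2}\varphi(\cdot/r)$, where $\varphi\in C_c^\infty(B_1)$ and $\int\varphi=1$. As $r\to0$, $\langle C_t,\varphi_r\rangle\to\|X_t\|^2$, and the martingale term tends to zero by \eqref{Jfinal}. By Step 2 and Lemma \ref{lem2}, the drift satisfies
\begin{equation*}
-\frac12\langle S_s,A:\nabla^2\varphi_r\rangle\to-\frac{\ep_s^0}2\int\Phi_0(|h|)\,A_*:\nabla^2\varphi\,\dd h=-\ep_s^0
\end{equation*}
uniformly in $s$, since $\dv(A_*\nabla\Phi_0)=2$. This gives the energy identity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
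Let $\theta=0$. We show that on $\{\ep_t=0\}$ the increments just before time $t$ decay faster than a non-constant function allows. In Steps 1 and 2 we work in the setting of Proposition \ref{prop}, with $\ell\le1/2$.

\textbf{Step 1:} We claim that for each $n\ge1$ there is $c_n>0$ such that
\begin{equation}\label{lower}
\EE\ep_T\ge c_n\ell^{2H}\sum_{|k|\le n/\ell}|k|^2|\widehat\xi(k)|^2-CYT.
\end{equation}
Let $G_u(h)=cu^{-2/\zeta}\exp(-|h|^\zeta/(a\zeta^2u))$ be Richardson's probability density on $\RR^2$, see \cite{FGV}. Direct computation gives $\pd_uG_u=A_*:\nabla^2G_u$ and $\int\Phi_0G_u=2u$. Thus $\phi_u=\pd_uG_u$ solves the same equation, with $\int\phi_u=0$ and $\int\Phi_0\phi_u=2$. Moreover $\phi_u=u^{-1-2/\zeta}\phi_1(\cdot/u^{1/\zeta})$, and $\phi_1$ and its first two weak derivatives are integrable against all polynomials.

Extend $C$, $S$ and $A$ periodically. By approximation we may test the expectation of \eqref{eqC} with $\phi_{T+u'-s}$, where $0<u'\le T$. Constants do not contribute, since $A$ and $A_*$ are divergence-free. So
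\begin{equation*}
\frac{\dd}{\dd s}\int_{\RR^2}\EE S_s\,\phi_{T+u'-s}=\int_{\RR^2}\EE S_s\,A_1:\nabla^2\phi_{T+u'-s}.
\end{equation*}
By \eqref{P1}, \eqref{extend}, Lemma \ref{lem2} and scaling, the right-hand side is $\OO(Y)$. As $u'\to0$, \eqref{P2} and dominated convergence give $\int\EE S_T\,\phi_{u'}\to2\EE\ep_T$. Hence
\begin{equation*}
\EE\ep_T=\frac12\int_{\RR^2} S_0\phi_T+\OO(YT)=-\sum_{k\ne0}|\widehat\xi(k)|^2\,\pd_u\widehat G_u(k)\big|_{u=T}+\OO(YT).
\end{equation*}
The function $s\mapsto\exp(-s^{\zeta/2})$ is completely monotone, so $G_u$ is a scale mixture of Gaussian densities. That is, $\widehat G_u(k)=\EE\exp(-\Lambda u^{2/\zeta}|k|^2)$ for a positive random variable $\Lambda$. Therefore
\begin{equation*}
-\pd_u\widehat G_u(k)\big|_{u=T}=\frac2\zeta\,\ell^{2H}|k|^2\,\EE\bigl[\Lambda\ee^{-\Lambda\ell^2|k|^2}\bigr],
\end{equation*}
and \eqref{lower} follows.

\textbf{Step 2:} Let $Y'=\sup_{0<|h|\le\ell}S_{T/2}(h)/|h|^\zeta$. We claim that for each $\vartheta>0$ there is $C_\vartheta$ such that
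\begin{equation}\label{contract}
\EE Y'\le\vartheta Y^*+C_\vartheta(\EE\ep_T+YT).
\end{equation}
Put $\Gamma_j=(2^{-j}\ell)^{-\zeta}\av_{B_{2^{-j}\ell}}S_{T/2}$. Averaging $S(h)\le2S(y)+2S(h-y)$ over $|y-h/2|\le|h|/2$ shows that $Y'\lesssim\sup_{j\ge0}\Gamma_j$. By \eqref{P2}, $\EE|\Gamma_{j+1}-\Gamma_j|\lesssim2^{-j\rho}Y^*$. Also $\Gamma_j\le2^{4j}\Gamma_0$. Thus, for each $j_0$,
\begin{equation*}
\EE Y'\lesssim2^{-j_0\rho}Y^*+2^{4j_0}\EE\Gamma_0.
\end{equation*}
By Proposition \ref{prop}, \eqref{tail} with $r=\ell/n$, and \eqref{lower},
\begin{equation*}
\EE\Gamma_0\lesssim\ell^{-\zeta}\sup_{B_\ell}S_0
\lesssim\ell^{2H}\sum_{|k|\le n/\ell}|k|^2|\widehat\xi(k)|^2+n^{-\zeta}Y
\lesssim c_n^{-1}(\EE\ep_T+YT)+n^{-\zeta}Y.
\end{equation*}
Choosing first $j_0$ and then $n$ large proves \eqref{contract}.

\textbf{Step 3:} Now assume [A1] and fix $t$. For large $i$ let $T_i=2^{-i}t$, $\ell_i=T_i^{1/\zeta}$, $\mathcal G_i=\FF_{t-T_i}$ and
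\begin{equation*}
Y_i=\sup_{0<|h|\le\ell_i}S_{t-T_i}(h)/|h|^\zeta,\qquad Y_i^*=Y_i+\ell_i^{2H}.
\end{equation*}
These are finite by Theorem \ref{th1}. The variable $\ep_t=\ep_t^0$ is a function of $X_t$. By the Markov property, \eqref{P2} and \eqref{contract} hold conditionally on $\mathcal G_i$. In particular,
\begin{align*}
\EE[\ep_t\mid\mathcal G_i]&\lesssim\PP(\ep_t>0\mid\mathcal G_i)^{1/2}\,Y_i^*,\\
\EE[Y_{i+1}\mid\mathcal G_i]&\le\vartheta Y_i^*+C_\vartheta\bigl(\EE[\ep_t\mid\mathcal G_i]+Y_iT_i\bigr),
\end{align*}
where the first line uses the Cauchy--Schwarz inequality. By continuity, $X_t$ is measurable with respect to $\bigvee_i\mathcal G_i$. L\'evy's zero-one law gives $\PP(\ep_t>0\mid\mathcal G_i)\to0$ almost surely on $\{\ep_t=0\}$. As $\vartheta$ is arbitrary, $\EE[Y_{i+1}\mid\mathcal G_i]/Y_i^*\to0$ on that event.

On $\Omega_t$ there is $k\ne0$ with $\widehat X_t(k)\ne0$. This coefficient is continuous in time, so the choice $h=\ell_ik/|k|$ gives
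\begin{equation}\label{floor}
\liminf_{i\to\infty}Y_i/\ell_i^{2H}>0\quad\text{on }\Omega_t.
\end{equation}
Hence $\EE[Y_{i+1}\mid\mathcal G_i]/Y_i\to0$ almost surely on $\mathcal N=\Omega_t\cap\{\ep_t=0\}$.

Let $\vartheta_0=2^{-1-2H/\zeta}$. For integers $i_0$ and $n_0$, consider the event
\begin{equation*}
\mathcal N'=\bigl\{Y_{i_0}\le n_0\ \text{ and }\ \EE[Y_{i+1}\mid\mathcal G_i]\le\vartheta_0Y_i\ \text{ for all } i\ge i_0\bigr\}.
\end{equation*}
Successive conditioning gives $\EE[Y_i1_{\mathcal N'}]\le n_0\vartheta_0^{i-i_0}$. Thus $\sum_iY_i/\ell_i^{2H}<\infty$ almost surely on $\mathcal N'$, and \eqref{floor} forces $\PP(\mathcal N'\cap\Omega_t)=0$. Up to a null set, $\mathcal N$ is covered by these countably many events. Therefore $\PP(\mathcal N)=0$.

\textbf{Step 4:} Choose $k\ne0$ with $\widehat\xi(k)\ne0$. By \eqref{ito}, $\widehat X(k)$ is an It\^o process with bounded coefficients. The exponential martingale inequality gives $\PP(\widehat X_t(k)=0)\le C\ee^{-c/t}$, with $C$ and $c$ depending on $\xi$. Finally, almost surely $X_s$ is not constant for some rational $s\in(0,t)$. Then $\ep_s>0$ by Step 3, and $\int_0^t\ep_u\dd u>0$ by continuity.
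\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Write $\ep_t=\ep_t^\theta$ and $d_\delta=\delta^\rho+(\eta/\delta)^{2\rho}$, which is the rate in the theorem. We may assume $\eta\le\delta$. From $\min(1,s)\le s^{1-H}$ we get
\begin{equation}\label{Phi}
0\le\Phi_0(r)-\Phi_\theta(r)\lesssim r^\zeta(\eta/r)^{2\rho},
\end{equation}
where $\zeta>2\rho$. Together with \eqref{law}, this gives
\begin{equation}\label{scaled}
\|S_t(\delta y)-\delta^\zeta\ep_t\Phi_0(|y|)\|_2\lesssim\delta^\zeta d_\delta(1+|y|)^2,\qquad y\in\RR^2.
\end{equation}
(For $|\delta y|\ge1/2$, both terms are $\lesssim|\delta y|^{\zeta+\rho}$.)

\textbf{Step 1:} We replace the sum over the grid by an integral. Let $f_i=(\mathcal DX_{t_i}-\mathcal DX_{t_{i-1}})^2$ and
\begin{equation*}
F_i=\frac1m\sum_{x\in\mathbb G_\delta}f_i(x)-\int_{\TT}f_i\,\dd x.
\end{equation*}
We condition on $\widetilde X$. By Lemma \ref{lem1}, $F_i=\chi_i(Z_{t_{i-1}},Z_{t_i}-Z_{t_{i-1}})$, where $\chi_i(y,z)$ is $\delta\ZZ^2$-periodic and has mean zero in $y$ for each $z$. By Jensen's inequality and boundedness,
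\begin{equation*}
\av_{[0,\delta)^2}\chi_i(\cdot,z)^2\le\int\bigl(\mathcal D\widetilde X_{t_i}(x+z)-\mathcal D\widetilde X_{t_{i-1}}(x)\bigr)^4\dd x
\lesssim\|\mathcal D\widetilde X_{t_i}\|^2+\|\mathcal D\widetilde X_{t_{i-1}}\|^2=:b_i^2.
\end{equation*}
Modulo $\delta\ZZ^2$, the sequence $Z_{t_i}$ is a Gaussian random walk. Its transition operator contracts mean-zero functions in $L^2$ by the factor $\exp(-2\pi^2\sigma^2\mu_0^{-\alpha}\Delta/\delta^2)$. By [A2], this factor is at most some $\vartheta<1$, and for $i\ge1$ the density of $Z_{t_i}$ with respect to the uniform law is bounded. Hence
\begin{equation*}
|\EE[F_iF_j\mid\widetilde X]|\lesssim\vartheta^{j-i}b_ib_j,\qquad2\le i\le j.
\end{equation*}
Since $\EE b_i^2\lesssim\delta^\zeta$ and $|F_1|\lesssim1$, we obtain
\begin{equation*}
\Bigl\|\frac1N\sum_{i=1}^NF_i\Bigr\|_2\lesssim N^{-1/2}\delta^{\zeta/2}+N^{-1}\lesssim\delta^{\zeta+H}\le\delta^\zeta d_\delta.
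\end{equation*}

\textbf{Step 2:} We evaluate the integrals. For $n\in\{-1,0,1\}^2$ let $c(n)=(2-3|n_1|)(2-3|n_2|)$. Then $\sum_nc(n)=0$ and
\begin{equation*}
\langle\mathcal DX_t(\cdot+\delta y),\mathcal DX_t\rangle=-\frac12\sum_nc(n)S_t(\delta(y+n)).
\end{equation*}
By \eqref{scaled}, this equals $\delta^\zeta\ep_t\Psi(y)$ up to an $L^2$-error $\OO(\delta^\zeta d_\delta(1+|y|)^2)$, where
\begin{equation*}
\Psi(y)=-\frac12\sum_nc(n)\Phi_0(|y+n|)
=c'\int_{\RR^2}\sin^2\Bigl(\frac{k_1}2\Bigr)\sin^2\Bigl(\frac{k_2}2\Bigr)\frac{\cos(k\cdot y)}{|k|^{2+\zeta}}\dd k,\qquad c'>0.
\end{equation*}
The second formula holds because $|y|^\zeta$ is a positive multiple of $\int(1-\cos k\cdot y)|k|^{-2-\zeta}\dd k$.

Expand $\int f_i$ into two squares and a cross term. The cross terms $\langle\mathcal DX_{t_i},\mathcal DX_{t_{i-1}}\rangle$ have $L^2$-norm $\OO(\delta^\zeta)$. By the orthogonality of martingale differences, replacing each by its conditional expectation given $\FF_{t_{i-1}}$ changes their average by $\OO(\delta^\zeta N^{-1/2})$ in $L^2$. By \eqref{ito}, $\EE[X_{t_i}\mid\FF_{t_{i-1}}]$ is the average of the translates of $X_{t_{i-1}}$ by $v\Delta+\delta\varsigma\Xi$, where $\Xi$ is a standard normal vector and $\varsigma^2=2\nu\Delta/\delta^2\asymp1$. The integral formula shows that the shift $v\Delta/\delta$ changes $\EE\Psi(\varsigma\Xi)$ by $\OO(\delta^2)$, and that
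\begin{equation*}
g(\varsigma)=2\bigl(\Psi(0)-\EE\Psi(\varsigma\Xi)\bigr)\asymp1.
\end{equation*}
Combining these facts with Step 1, we get
\begin{equation*}
\Bigl\|\delta^{-\zeta}\VV-g(\varsigma)\frac1N\sum_{i=0}^{N-1}\ep_{t_i}\Bigr\|_2\lesssim d_\delta.
\end{equation*}

\textbf{Step 3:} We replace the sum over time by an integral. Test \eqref{eqC} with $\varphi_\delta=\delta^{-2}\varphi(\cdot/\delta)$, where $\varphi\in C_c^\infty(B_1)$, $\int\varphi=0$ and $\int\Phi_0\varphi=1$. For $|t-s|\le\Delta$, \eqref{P1} and \eqref{Jfinal} give
\begin{equation*}
\|\langle S_t-S_s,\varphi_\delta\rangle\|_2\lesssim\Delta\,\kappa(\delta)\delta^{\zeta-2}+\Delta^{1/2}\delta^{\zeta/2+\rho}\lesssim\delta^{\zeta+\rho}.
\end{equation*}
By \eqref{scaled}, $\|\ep_t-\ep_s\|_2\lesssim d_\delta$. With $\mathcal E^\theta=\int_0^1\ep_t^\theta\dd t$, we conclude that
\begin{equation*}
\VV=\delta^\zeta\bigl(g(\varsigma)\mathcal E^\theta+\OO_\PP(d_\delta)\bigr),\qquad
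\VV'=(2\delta)^\zeta\bigl(g(\varsigma)\mathcal E^\theta+\OO_\PP(d_\delta)\bigr).
\end{equation*}
The second relation holds because $(2\delta,4\Delta)$ gives the same $\varsigma$. Under [A2] we have $\theta\to0$, so $\mathcal E^\theta\to\mathcal E^0$ in $L^2$ by Theorem \ref{th1}. By Theorem \ref{th2}, $\mathcal E^0>0$ almost surely. Therefore $\VV'/\VV=2^\zeta(1+\OO_\PP(d_\delta))$. Since $\zeta/2=2-\alpha$, taking logarithms completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}]
Let $h=(r,0)$ and
\begin{equation*}
f(y)=\Bigl(\frac1m\sum_{x\in\mathbb G_\delta}\bigl(D_h\widetilde X_t(x+y)\bigr)^2\Bigr)^{1/2}.
\end{equation*}
This function is $\delta\ZZ^2$-periodic, its mean square is $S_t(h)$, and $\VV_t(r)=f(Z_t)^2$. The grid is invariant under translation by $h$, so the triangle inequality gives
\begin{equation*}
|f(y+z)-f(y)|^2\le\frac4m\sum_{x\in\mathbb G_\delta}\bigl(D_z\widetilde X_t(x+y)\bigr)^2.
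\end{equation*}
The average of the left-hand side over $z\in[0,\delta)^2$ is at least $|f(y)-S_t(h)^{1/2}|^2$. The vector $Z_t$ is independent of $\widetilde X$. For $\delta\le\sqrt t$, its law modulo $\delta\ZZ^2$ has a bounded density with respect to the uniform law. Hence
\begin{equation*}
\EE\bigl|\VV_t(r)^{1/2}-S_t(h)^{1/2}\bigr|^2\lesssim\sup_{|z|\le2\delta}\EE S_t(z)\lesssim\delta^\zeta.
\end{equation*}
With \eqref{law} and \eqref{Phi}, this gives
\begin{equation*}
a\zeta\,r^{-\zeta}\,\VV_t(r)=\ep_t^\theta+\OO_\PP\bigl(r^\rho+(\delta/r)^{\zeta/2}+(\eta/r)^{2\rho}\bigr),
\end{equation*}
and likewise with $2r$ in place of $r$. By Theorems \ref{th1} and \ref{th2}, $\ep_t^\theta\to\ep_t^0$ in probability and $\ep_t^0>0$ almost surely on $\Omega_t$. The assertion follows by taking the logarithm of the ratio.
\end{proof}

\end{document}
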